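# Optimal Security Index at Logarithmic Budget Overhead for Cyclic Agents with Relative Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which agents of a linear multi-agent system should be protected, under a budget, to maximize the security index. We consider $N$ heterogeneous agents with cyclic dynamics, where each measurement of an agent involves its own state and that of at most one other agent. The sensing graph, sensor gains, and protection costs are arbitrary. We give a randomized polynomial-time algorithm that attains at least the optimal security index for budget $\beta$ at cost $O(\beta\log n)$, where $n$ is the state dimension. Unless $\mathrm{NP}=\mathrm{RP}$, this logarithmic order is optimal, and even a factor $N^{1-\varepsilon}$ does not suffice if either structural assumption is dropped. The proof rests on a rounding theorem that also applies to hypergraphs of unbounded rank. For stabilizable agents in this class with trusted communication, we further construct a polynomial-time distributed estimator and controller that tolerates as many attacked agents as any scheme with the same protection.

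**Index Terms.** Resilient control systems, security index, sensor attacks, approximation algorithms.

## I. Introduction

Vehicle formations and power networks are controlled through sensors that an adversary may corrupt. A standard measure of their resilience is the *security index*, the least number of sensing units that an undetectable attack must compromise [2], [3]. An operator can raise this index by protecting some units, but usually cannot afford to protect all of them.

Dán and Sandberg [4] studied this allocation problem for power networks and proposed heuristics. Shinohara, Johansson, and Sandberg [1] formulated it for heterogeneous multi-agent systems. They gave an exhaustive algorithm and a $(1-1/\mathrm e)$-approximation for a surrogate objective, the number of eigen-directions observed by protected agents. Their estimator requires an infinite security index, and they left the finite case open. For general systems that case is computationally hard. Mao et al. [5] obtained polynomial-time reconstruction when each eigenspace is fully observed by sufficiently many individual sensors. This condition typically fails when many agents share an eigenvalue and sense only their neighbors.

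### A. Motivation and Contribution

A guarantee on the surrogate gives no guarantee on the index (Example 2). We therefore ask when the index itself can be optimized efficiently. Our positive results concern cyclic agents with relative sensing (Assumption 1), a class that contains the platoon of [1]. The contributions are as follows.

- We attain the optimal index for budget $\beta$, with no loss in the index, at cost $O(\beta\log n)$ in randomized polynomial time (Theorem 2).
- We show that, unless $\mathrm{NP}=\mathrm{RP}$, the logarithm is necessary and neither part of Assumption 1 can be dropped (Theorem 3).
- For stabilizable agents with trusted communication, we achieve the largest possible attack tolerance using $O(n^3)$ least-squares estimators (Theorem 4).

The closest earlier results concern network design. When each sensing unit measures one difference of scalar states, raising the index amounts to covering all small cuts of a graph, which admits a constant-factor approximation [6]. Related problems are solved by independent rounding and a union bound over near-minimum cuts [7], [8]. An agent with many neighbors, however, acts as a large hyperedge, and hypergraphs can have exponentially many near-minimum cuts [9]. Our problem also has arbitrary gains, and one protected set must serve all eigenvalues.

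Theorem 1 replaces the union bound over cuts. It builds on nonuniform random contraction [10], strong components [11], and the classification of vertices by two criteria in [12], where the authors report that their approach fails for large rank. The new step is to contract, after every random choice, the parts that random protection will almost surely tie together. We prove that this creates at most one new vertex, which keeps the success probability inverse polynomial at every rank.

### B. Organization

Section II states the problem. Section III proves the rounding theorem. Section IV gives the allocation algorithm and the lower bounds, and Section V treats estimation and control. Section VI concludes. Longer proofs are in the appendices.

*Notations.* Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. For $\rho\in\mathbb R_{\ge0}^N$, let $\rho(J)=\sum_{i\in J}\rho_i$. We write $\mathcal S\sim\rho$ if each $i$ belongs to $\mathcal S$ independently with probability $1-\mathrm e^{-\rho_i}$. The union of independent samples with rates $\rho$ and $\rho'$ has rate $\rho+\rho'$. We set $t^+=\max\{t,0\}$ and $\min\emptyset=+\infty$.

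## II. Problem Formulation

### A. System and Observation Models

Following [1], agent $i\in\mathcal V$ obeys

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),\qquad y_i(k)=C_ix(k)+v_i(k)+a_i(k).$$

The stacked state is $x\in\mathbb R^n$, and $A,B$ are the corresponding block-diagonal matrices. The noises satisfy $\|w(k)\|\le\delta_w$ and $\|v(k)\|\le\delta_v$, and $(A,C)$ is observable.

**Assumption 1.** For every agent $i$:

1. $A_i$ is cyclic, that is, each of its eigenspaces is one-dimensional.
2. The row space of $C_i$ is spanned by rows that depend only on $x_i$ and at most one other $x_j$. The index $j$ may vary from row to row.

*Example 1.* Every controllable single-input agent is cyclic. Part 2 permits any number of absolute measurements and weighted comparisons with other agents. It also covers a substation in the DC power-flow model that reports all its line flows together with their sum, the injection.

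### B. Security Measure, Attacker, and Communication Models

A security measure is a set $\mathcal S\subseteq\mathcal V$ of protected agents. It costs $c(\mathcal S)$, where $c_i>0$ is the additional cost of protecting agent $i$. A multiplicative bound on this cost implies the same bound on the total cost used in [1].

The attacker knows the whole design and all signals. It selects a fixed set $\mathcal A\subseteq\mathcal V\setminus\mathcal S$ and arbitrary signals $a_i$ for $i\in\mathcal A$. All other $a_i$ vanish. Agents communicate truthfully over a connected undirected graph of diameter $d$.

### C. Problem of Interest

For an eigenvector $z$ of $A$, its *attack set* is $\Gamma(z)=\{i:C_iz\ne0\}$. Given attack efforts $g_i\ge0$ and a set $\Lambda$ of eigenvalues, define

$$\alpha(\mathcal S)=\min\{g(\Gamma(z)):\ z\ne0,\ Az=\lambda z,\ \lambda\in\Lambda,\ \Gamma(z)\cap\mathcal S=\emptyset\}.$$

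With unit efforts and all eigenvalues, this is the security index of [1, Proposition 1]. With unit efforts and the eigenvalues satisfying $|\lambda|\ge1$, we denote it by $\alpha_u(\mathcal S)$. We address two problems.

1. Given $\beta>0$, find an inexpensive measure whose index is at least
$$\alpha^\star(\beta)=\max\{\alpha(\mathcal S):c(\mathcal S)\le\beta\}.$$
2. Given $\mathcal S$, design a causal deterministic scheme that *tolerates $\ell$ attacks*. This means that, for some constant $\Delta$,
$$\limsup_{k\to\infty}\frac1N\sum_i\big(\|\hat x_i(k)-x_i(k)\|+\|x_i(k)-x_i^*(k)\|\big)\le\Delta\tag{1}$$
for all initial states, admissible noises, and attacks with $|\mathcal A|\le\ell$. The reference $(x^*,u^*)$ follows the noiseless dynamics.

Running times count arithmetic operations. As in [1], the eigenvectors of the $A_i$ are supplied with the input.

## III. Security Index under Randomized Security Measures

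In this section, we bound the index obtained by protecting agents at random with given rates $\rho$.

### A. Preliminaries

**Definition 1.** A subspace $H\subseteq\mathbb C^r$ is a *star* if, for some coordinate $o$, it is defined by equations of the form $\mu z_o+\nu z_j=0$. A *star family* is a collection $(H_i)_{i\in\mathcal V}$ of stars in $\mathbb C^r$, with $1\le r\le n$ and $N\le n$. We write

$$\Gamma(z)=\{i:z\notin H_i\},\qquad H(\mathcal S)=\bigcap_{i\in\mathcal S}H_i.$$

Under Assumption 1, each eigenspace of $A$ has a basis with at most one vector per agent. In these coordinates, the kernels of the $C_i$ form a star family, and $H(\mathcal S)$ consists of the eigenspace vectors hidden from all protected agents. We now fix an arbitrary star family.

A subspace $W$ is *split* if it has a basis with pairwise disjoint supports. This basis is unique up to scaling, and we call its members *clusters*. Let $D_i$ be the set of clusters of $W$ that do not lie in $H_i$.

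**Lemma 1.** *If $W$ is split, then $W\cap H_i$ is spanned by the clusters outside $D_i$ and at most one further vector $h_i\in\operatorname{span}D_i$. Let $T_i$ be the set of clusters occurring in $h_i$, with $T_i=\emptyset$ if there is no such vector. Then $|T_i|\ne1$. In particular, $W\cap H_i$ is split and has dimension at most $\dim W-|D_i|/2$.*

*Proof.* See Appendix A. ∎

Thus agent $i$ forces the coefficients on $D_i\setminus T_i$ to vanish and ties those on $T_i$ together in fixed nonzero ratios. For a nonempty set $X$ of clusters, let $\pi_X:W\to\mathbb C^X$ extract their coefficients. The description just given shows that

$$H_i^X=\pi_X(W\cap H_i)$$

is again a star family. We denote its attack sets by $\Gamma^X$.

The next lemma adapts a known sampling argument for polymatroids [13].

**Lemma 2.** *Let $W$ be split, and suppose that $\rho(\Gamma(z))\ge\eta$ for every nonzero $z\in W$. If $\mathcal S\sim t\rho$, then*

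$$\mathbb E\dim(W\cap H(\mathcal S))\le \mathrm e^{-\eta t/2}\dim W.$$

*Proof.* See Appendix A. ∎

### B. Reduction and Search Algorithm

Call a nonzero vector $z$ *exposed* if $\rho(\Gamma(z))<1$. Call a set $X$ of at least two clusters *strong* if

$$\rho(\{i:T_i\text{ meets both }Y\text{ and }X\setminus Y\})\ge\tfrac16\qquad\text{for all }\emptyset\ne Y\subsetneq X.\tag{2}$$

We use two steps, each of which replaces $W$ by a split subspace of smaller dimension.

- **(R1)** If a cluster $f$ satisfies $\rho(\{i:f\in D_i\setminus T_i\})\ge1/6$, delete it.
- **(R2)** If $X$ is strong, find a nonzero $z_X\in\mathbb C^X$ minimizing $\rho(\Gamma^X(z_X))$. Replace $W$ by $\{z\in W:\pi_Xz\in\mathbb Cz_X\}$.

The sets $D_i,T_i$ are recomputed after each step. A space is *reduced* if neither step applies, and $\operatorname{red}(W)$ is obtained by applying steps until this happens. A step from $W$ to $W'$ is *unsound for $\mathcal S$* if $W\cap H(\mathcal S)\not\subseteq W'$.

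**Lemma 3.** *The following statements hold.*

1. *A fixed step is unsound for $\mathcal S\sim L\rho$ with probability at most $n\mathrm e^{-L/24}$.*
2. *More than half of the clusters of a nonzero reduced space are exposed.*
3. *If $W$ is reduced, then all clusters of $\operatorname{red}(W\cap H_i)$, except at most one, are clusters of $W$ outside $D_i$.*

*Proof.* See Appendix B. ∎

**Algorithm 1:** $\mathrm{Search}(\rho,g)$

1. Set $W\leftarrow\operatorname{red}(\mathbb C^r)$.
2. List the exposed clusters of $W$. If $\dim W\le1$, stop.
3. Set $\mathcal I=\{i:D_i\ne\emptyset\}$. For each $i\in\mathcal I$, compute $W_i=\operatorname{red}(W\cap H_i)$ and list its exposed clusters.
4. Let $\zeta_i$ be the fraction of the exposed clusters of $W$ that lie in $H_i$. If $\sum_{i\in\mathcal I}g_i\zeta_i=0$, stop.
5. Choose $i\in\mathcal I$ with probability proportional to $g_i\zeta_i$. Set $W\leftarrow W_i$ and return to Line 2.

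The dimension decreases in each iteration. Hence a run makes at most $n^2$ calls to $\operatorname{red}$ and at most $n^3$ reduction steps.

**Lemma 4.** *Fix $\mathcal S$ and a nonzero $z\in H(\mathcal S)$. With probability at least $n^{-4}$, Algorithm 1 lists a vector $f$ with $g(\Gamma(f))\le g(\Gamma(z))$ or performs a step that is unsound for $\mathcal S$.*

*Proof.* See Appendix C. ∎

**Proposition 1.** *A nonzero vector of minimum effort in a star family can be found, and Algorithm 1 can be implemented, in time polynomial in the input size and $s$ with error probability at most $2^{-s}$. Under Assumption 1, the same holds for computing $\alpha(\mathcal S)$.*

*Proof.* When $\rho=0$, no reduction step applies. Lemma 4 with $\mathcal S=\emptyset$ then shows that $sn^4$ runs of $\mathrm{Search}(0,g)$ list a minimizer, except with probability $\mathrm e^{-s}$. Applying this in the cluster coordinates of $H(\mathcal S)$, for each $\lambda\in\Lambda$ with $H(\mathcal S)\neq\{0\}$, computes $\alpha(\mathcal S)$. Applying it to $(H_i^X)$ with efforts $\rho$ computes $z_X$. Further repetition absorbs the union bound over these calls.

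To find a strong set, start from the set of all clusters and recursively split along cuts violating (2), using a hypergraph minimum-cut algorithm [14]. Such a cut cannot divide a strong set. Therefore the recursion finds a strong set whenever one exists. ∎

The case $\rho=0$ is essentially the algorithm of [10]; see also its polymatroid formulation [15]. The case of general $\rho$ yields the following theorem.

### C. Rounding Performance

**Theorem 1.** *Consider a star family, $\rho,g\in\mathbb R^N_{\ge0}$, and $\epsilon\in(0,1)$. Set*

$$M=\lceil n^4\ln(2/\epsilon)\rceil,\qquad L=24\ln(2Mn^4/\epsilon).\tag{3}$$

*Run Algorithm 1 independently $M$ times, with exact minimization in (R2). Let $\gamma$ be the least value of $g(\Gamma(f))$ over all listed vectors. Independently draw $\mathcal S\sim L\rho$. With probability at least $1-\epsilon$,*

$$g(\Gamma(z))\ge\gamma\qquad\text{for every nonzero }z\in H(\mathcal S).$$

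*Proof.* First condition on $\mathcal S$. If $H(\mathcal S)\ne\{0\}$, fix a nonzero $z\in H(\mathcal S)$ of minimum effort. The event of Lemma 4 occurs in some run, except with probability $\mathrm e^{-M/n^4}\le\epsilon/2$.

Next condition instead on the runs. By Lemma 3.1, the probability that any of their steps is unsound for $\mathcal S$ is at most $Mn^4\mathrm e^{-L/24}=\epsilon/2$. Outside these two exceptional events, $\gamma\le g(\Gamma(z))$. ∎

Every listed vector is exposed. The theorem therefore produces an attack to which $\rho$ assigns little protection, and guarantees that random protection blocks every cheaper attack.

## IV. Strategic Implementation of Security Measures

We first show why eigen-direction coverage cannot replace the index.

*Example 2.* Take scalar integrators with unit costs and efforts. One agent measures only itself. The others form $m\ge2$ teams of size $m$, and each measures all states of its team. Protecting the isolated agent gives index $m$ at cost one. For any integer budget up to $m$, a coverage maximizer instead protects members of distinct teams and leaves the index equal to one.

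### A. Algorithm

We choose the rates by iterative reweighting, as in hitting-set algorithms [16]. Each round increases the weights of the agents involved in the cheapest exposed attack found.

**Algorithm 2:** Security measure for budget $\beta$

1. Set $m_i=\lceil Nc_i/\beta\rceil$, $\omega_i=1$, and $R=\lceil11N\ln N\rceil$. Define $M,L$ by (3) with $\epsilon=1/(8nR)$.
2. For $t=1,\dots,R$:
   - Set $\rho_i^t=4N\omega_i/(m_i\sum_j\omega_j)$.
   - For every $\lambda\in\Lambda$, run $\mathrm{Search}(\rho^t,g)$ on its star family $M$ times.
   - Let $\Gamma_t$ be a least-effort attack set of a listed vector, and set $\gamma_t=g(\Gamma_t)$. If nothing is listed, set $\Gamma_t=\emptyset$ and $\gamma_t=+\infty$.
   - Multiply $\omega_i$ by $1+1/m_i$ for every $i\in\Gamma_t$.
   - Independently draw $\mathcal S_t\sim L\rho^t$.
3. Return $\mathcal S_\tau$, where $\tau$ is the first maximizer of $\gamma_t$.

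### B. Approximation Performance

The following is our main result.

**Theorem 2.** *Under Assumption 1, for any costs, efforts, $\Lambda$, and $\beta>0$, Algorithm 2 runs in polynomial time. With probability at least $1/2$, its output satisfies*

$$\alpha(\mathcal S_\tau)\ge\alpha^\star(\beta),\qquad c(\mathcal S_\tau)\le16L\beta=O(\beta\log n).$$

*Proof.* Let $\mathcal S^\star$ be optimal for budget $\beta$. Then $\sum_{i\in\mathcal S^\star}m_i\le2N$. We first show that $\gamma_\tau\ge\alpha^\star(\beta)$.

Suppose otherwise. Then each $\Gamma_t$ is the attack set of an exposed eigenvector, and its effort is below $\alpha(\mathcal S^\star)$. Hence it meets $\mathcal S^\star$. Since $m\ln(1+1/m)\ge\ln2$ for $m\ge1$, each round increases $\sum_{i\in\mathcal S^\star}m_i\ln\omega_i$ by at least $\ln 2$.

The same round multiplies $\sum_j\omega_j$ by

$$1+\frac{\rho^t(\Gamma_t)}{4N}<1+\frac1{4N}.$$

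After $R$ rounds, it follows that

$$R\ln2\le2N\ln\sum_j\omega_j\le2N\ln N+R/2.$$

This gives $R<10.4N\ln N$, a contradiction.

Now apply Theorem 1 to each round and each eigenvalue, conditionally on earlier rounds. Except with probability $nR\epsilon=1/8$, we have $\alpha(\mathcal S_t)\ge\gamma_t$ for all $t$. The rates and $\tau$ do not depend on the samples $\mathcal S_t$. Since $c_i\le\beta m_i/N$,

$$\mathbb E\,c(\mathcal S_\tau)\le L\frac\beta N\,\mathbb E\sum_im_i\rho_i^\tau=4L\beta.$$

The cost therefore exceeds $16L\beta$ with probability at most $1/4$. By Proposition 1, all minimizations can be carried out correctly in polynomial time, except with total probability $1/8$. These three probabilities sum to $1/2$. ∎

The failure probability can be made exponentially small. Repeat the algorithm, discard outputs above the cost bound, and select the best remaining index by Proposition 1. The sets $\Gamma_t$ also certify the upper bound $\alpha^\star(\beta)\le\gamma_\tau$.

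*Remark 1.* The proof uses only the star-family structure. Given a hypergraph, fix the coordinate of one vertex to zero, and let $H_i$ consist of the vectors constant on hyperedge $i$. The support of a nonzero vector $z$ defines a cut whose hyperedges lie in $\Gamma(z)$, with equality for indicator vectors. Thus the index is the least capacity of a cut that $\mathcal S$ does not cross. Searching over $\beta$ gives a randomized $O(\log n)$-approximation for covering all cuts below a given capacity, at any rank. Here $n$ counts vertices and hyperedges.

### C. Limits of Approximation

Say that an algorithm has *overhead* $F$ if, with probability at least $1/2$, it returns $\mathcal S$ with $\alpha(\mathcal S)\ge\alpha^\star(\beta)$ and $c(\mathcal S)\le F\beta$.

**Theorem 3.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$. The following hold for randomized polynomial-time algorithms, even with $A=I$, integer $C$, and unit costs and efforts.*

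1. *Under Assumption 1, overhead $c_0\ln n$ is impossible for some absolute constant $c_0>0$.*
2. *If agents are scalar but a measurement may involve its owner and two other agents, overhead $N^{1-\varepsilon}$ is impossible for every fixed $\varepsilon\in(0,1)$.*
3. *The conclusion of statement 2 also holds if Assumption 1.2 is kept but $A_i=I_2$ is allowed.*

*Proof.* See Appendix D. ∎

Hence, unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time overhead under Assumption 1 is $\Theta(\log n)$. The smallest relaxation of either part of the assumption makes the overhead at least nearly linear in $N$.

## V. Distributed Resilient Estimation and Control

We now turn a possibly finite index into a closed-loop guarantee. Assume that each $(A_i,B_i)$ is stabilizable, and choose a block-diagonal $K$ such that $A-BK$ is Schur stable. All agents know the model, the design, and the reference. After subtracting the reference, we may take $x^*=0$ and $u^*=0$.

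### A. Resilient Estimator and Controller Design

Let $X_u$ be the real spectral subspace of $A$ for $|\lambda|\ge1$, and let $P_s$ be the spectral projection onto its stable complement. For $\xi\in X_u$, let $O_i\xi$ stack $C_i\xi,\dots,C_iA^{n-1}\xi$. Call $J\subseteq\mathcal V$ *complete* if $\bigcap_{i\in J}\ker O_i=\{0\}$. By the eigenvector test for observability, this means that $J$ meets $\Gamma(z)$ for every eigenvector with $|\lambda|\ge1$.

Offline, draw a *bank* of $16n^3$ independent sets

$$J=\mathcal S\cup J',\qquad J'\sim\theta\mathbf 1,\qquad\theta=\frac{2\ln(2n)}{\ell+1}.$$

The online algorithm fits a state to each set and selects one by a trimmed residual, as in robust regression [17].

**Algorithm 3:** Executed by each agent at time $k$

1. Relay newly learned measurements to the neighbors. All agents then know the outputs up to time $k-d$. Set $k_0=k-d-n+1$. If $k_0<0$, set $\hat x(k)=0$ and go to Line 6.
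2. Maintain $\bar x(j+1)=A\bar x(j)+P_sBu(j)$, with $\bar x(0)=0$.
3. For every $i$, stack $y_i(k_0),\dots,y_i(k-d)$. Subtract the noiseless response to $\bar x(k_0)$ and the applied inputs, obtaining $Y_i$.
4. For each complete $J$ in the bank, let $\xi_J$ minimize $\sum_{i\in J}\|Y_i-O_i\xi\|^2$. Its score is the largest residual $\|Y_i-O_i\xi_J\|$, $i\in\mathcal V$, remaining after the $\ell$ largest residuals of unprotected agents are discarded.
5. Select a candidate $\hat\xi$ of least score. Propagate $\hat\xi+\bar x(k_0)$ to time $k$ with the applied inputs, obtaining $\hat x(k)$.
6. Compute $u(k)=-K\hat x(k)$ and apply the local block.

All agents perform the same computation on the same data, so they know all past inputs. One message exchange per sampling period suffices, and the computation per period is polynomial.

### B. Performance Analysis

**Theorem 4.** *Suppose that Assumption 1 and the assumptions of this section hold, and let $0\le\ell\le N-|\mathcal S|$.*

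1. *If $\alpha_u(\mathcal S)\le2\ell$, no scheme tolerates $\ell$ attacks.*
2. *If $\alpha_u(\mathcal S)>2\ell$, then, with probability at least $1-\mathrm e^{-n}$ over the bank, Algorithm 3 tolerates $\ell$ attacks with $\Delta=\kappa(\delta_w+\delta_v)$. The constant $\kappa$ depends only on the model and the design.*

*Proof.* See Appendix E. ∎

The threshold $2\ell$ is classical [18], [19]. The contribution here is to reach it with a bank of polynomial size, which works against every attack even when the attacker knows the bank. Applying Theorem 2 to $\alpha_u$ gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 4, suppose that some measure of cost at most $\beta$ and some scheme, of any complexity, tolerate $\ell$ attacks. Then a measure of cost $O(\beta\log n)$ and a polynomial-time distributed scheme tolerating $\ell$ attacks can be constructed in randomized polynomial time.*

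If the computed measure leaves fewer than $\ell$ agents unprotected, Algorithm 3 is run with that number in place of $\ell$.

## VI. Conclusion and Future Work

For cyclic agents with relative sensing, we showed that a logarithmic budget overhead suffices to attain the optimal security index in randomized polynomial time. We proved matching complexity limits and gave an efficient scheme that realizes the resulting attack tolerance.

The constants and polynomial degrees in Algorithm 2 are large, and we have not evaluated it numerically. We also give no quantitative bound on the noise gain $\kappa$. Faster allocation algorithms and designs that control this gain remain to be developed.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Clusters outside $D_i$ lie in $H_i$, so it suffices to study $Z=H_i\cap\operatorname{span}D_i$. Let $o$ be the distinguished coordinate of the star $H_i$.

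Suppose that $z\in Z$ is nonzero and $z_o=0$. Let $f\in D_i$ occur in $z$. Because supports are disjoint, $f_o=0$. Each defining equation $\mu z_o+\nu z_j=0$ gives $\nu z_j=0$, and hence $\nu f_j=0$. Thus $f\in H_i$, a contradiction.

Therefore $z\mapsto z_o$ is injective on $Z$, and $\dim Z\le1$. If $|T_i|=1$, a cluster of $D_i$ would lie in $H_i$, which is impossible. The dimension thus drops either by $|D_i|$, or by $|D_i|-1$ with $|D_i|\ge2$. ∎

*Lemma 2.* Give agent $i$ an independent exponential clock of rate $\rho_i$. Let $\mathcal S_t$ contain the agents whose clocks have rung by time $t$. By Lemma 1, $W\cap H(\mathcal S_t)$ is split. Its dimension $q_t$ decreases at conditional expected rate at least

$$\frac12\sum_i\rho_i|D_i|=\frac12\sum_f\rho(\Gamma(f))\ge\frac{\eta q_t}2,$$

where $f$ and $D_i$ refer to its current clusters. Hence $\frac{\mathrm d}{\mathrm dt}\mathbb Eq_t\le-\frac\eta2\mathbb Eq_t$, and integration gives the claim. ∎

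## Appendix B: Proof of Lemma 3

*Statement 1.* Step (R1) is sound whenever $\mathcal S$ contains an agent that forces the coefficient of $f$ to vanish. This fails with probability at most $\mathrm e^{-L/6}$.

For (R2), fix $f_0\in X$ and let $U=\{z\in\mathbb C^X:z_{f_0}=0\}$. A nonzero $z\in U$ has a nonempty proper support $Y\subset X$. Every vector of $H_i^X$ is either zero or nowhere zero on $T_i\cap X$. Thus each agent counted in (2) belongs to $\Gamma^X(z)$, and

$$\rho(\Gamma^X(z))\ge1/6\qquad\text{for all nonzero }z\in U.\tag{4}$$

If $z\notin\mathbb Cz_X$, some nonzero combination of $z$ and $z_X$ lies in $U$. Its attack set is contained in $\Gamma^X(z)\cup\Gamma^X(z_X)$. By (4) and the minimality of $z_X$,

$$\rho(\Gamma^X(z))\ge1/12\qquad\text{for all }z\notin\mathbb Cz_X.\tag{5}$$

Write $\mathcal S=\mathcal S'\cup\mathcal S''$, with independent samples of rate $L\rho/2$. By Lemma 2 and (4), $H^X(\mathcal S')\cap U=\{0\}$, except with probability $(|X|-1)\mathrm e^{-L/24}$. In that case $\dim H^X(\mathcal S')\le1$.

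If this space is spanned by some $z\notin\mathbb Cz_X$, then (5) shows that $\mathcal S''$ meets $\Gamma^X(z)$, except with probability $\mathrm e^{-L/24}$. Consequently,

$$\pi_X(W\cap H(\mathcal S))\subseteq H^X(\mathcal S)\subseteq\mathbb Cz_X$$

except with probability $|X|\mathrm e^{-L/24}\le n\mathrm e^{-L/24}$.

*Statement 2.* Let $W$ be reduced with $q\ge1$ clusters. We claim that every nonempty set $X$ of clusters satisfies

$$\sum_i\rho_i(|T_i\cap X|-1)^+\le(|X|-1)/6.$$

This is clear for a singleton. Otherwise $X$ is not strong, so some partition $(Y,X\setminus Y)$ violates (2). The sum for $X$ equals the sums for the two parts plus the left-hand side of (2). Induction proves the claim.

Since $|T_i|\ne1$, we have $|T_i|\le2(|T_i|-1)^+$. Since (R1) does not apply,

$$\sum_f\rho(\Gamma(f))=\sum_i\rho_i|T_i|+\sum_i\rho_i|D_i\setminus T_i|\le\frac{q-1}3+\frac q6<\frac q2.$$

Hence fewer than $q/2$ clusters fail to be exposed.

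*Statement 3.* Call the clusters of $W$ outside $D_i$ *old*. By Lemma 1, $W\cap H_i$ has at most one cluster that is not old. Step (R1) preserves this property. Step (R2) also preserves it, provided that no strong set consists entirely of old clusters.

Suppose that such a strong set $X$ occurs in an intermediate space $W'\subseteq W$. Denote the objects of Lemma 1 for $W'$ by $h_j',T_j'$. If $f\in T_j'\cap X$, then $f\notin H_j$, so $f\in D_j$. Moreover, $h_j'\in W\cap H_j$ has a nonzero coefficient on $f$, so $f\in T_j$.

Thus $T_j'\cap X\subseteq T_j$ for every $j$. It follows that $X$ was already strong in $W$, although $W$ is reduced. This contradiction completes the proof. ∎

## Appendix C: Proof of Lemma 4

Call the event in the lemma *success*. If the initial reduction loses $z$, it contains an unsound step. It therefore suffices to prove the following claim: from Line 2, with a reduced space $W\ni z$ of dimension $q$, success has probability at least $\max\{1,q-1\}^{-4}$.

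We use induction on $q$. If $q=1$, the only cluster is a multiple of $z$. It is exposed by Lemma 3.2 and is therefore listed.

Let $q\ge2$, and suppose that success has not occurred by the end of Line 3. Let $\mathcal F$ be the set of exposed clusters of $W$, and set $b=|\mathcal F|\ge1$. Every $f\in\mathcal F$ satisfies $g(\Gamma(f))>g(\Gamma(z))$. Since $\Gamma(z)\subseteq\mathcal I$,

$$G:=\sum_{i\in\mathcal I}g_i\zeta_i=g(\mathcal I)-\frac1b\sum_{f\in\mathcal F}g(\Gamma(f))<g(\mathcal I\setminus\Gamma(z)).\tag{6}$$

Fix $i\in\mathcal I\setminus\Gamma(z)$, and let $q_i=\dim W_i<q$. No step was unsound, so $z\in W_i$. Also $q_i\ge2$, since otherwise a multiple of $z$ would have been listed in Line 3.

Being exposed is a property of the vector alone. By Lemma 3.3, $W_i$ therefore has at most $\zeta_ib+1$ exposed clusters. Lemma 3.2 and Lemma 1 now give, respectively,

$$q_i-1\le2\zeta_ib,\qquad q-q_i\ge(1-\zeta_i)b/2.$$

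Setting $t=(q_i-1)/(q-1)\in(0,1)$, we obtain

$$\zeta_i=\frac{\zeta_ib}{\zeta_ib+(1-\zeta_i)b}\ge\frac{(q_i-1)/2}{(q_i-1)/2+2(q-q_i)}=\frac t{4-3t}\ge t^4.\tag{7}$$

The last inequality is $t^3(4-3t)\le1$, which follows from the arithmetic–geometric mean inequality.

By (6), some $i\in\mathcal I\setminus\Gamma(z)$ has $g_i>0$. By (7), $G>0$, so Line 5 is reached. The induction hypothesis, (7), and (6) bound the success probability from below by

$$\sum_{i\in\mathcal I\setminus\Gamma(z)}\frac{g_i\zeta_i}{G\,(q_i-1)^4}\ge\frac{g(\mathcal I\setminus\Gamma(z))}{G\,(q-1)^4}\ge\frac1{(q-1)^4}.$$

This proves the claim. ∎

## Appendix D: Proof of Theorem 3

We use three known results.

- Minimum dominating set is NP-hard to approximate within $c_0\ln N$ for some $c_0>0$. This follows from [20] and the standard reduction from set cover.
- Given an integer matrix $Q$ and a positive integer $t$, it is NP-complete to decide whether $Q\xi=0$ has a nonzero solution with at most $t$ nonzero entries [21].
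- If satisfiability of formulas with at most one satisfying assignment can be decided in randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$ [22].

*Statement 1.* Place a scalar integrator at each vertex of a graph. Agent $i$ measures $x_i$, and also $x_i-x_j$ for every neighbor $j$. Then $\alpha(\mathcal S)=+\infty$ exactly when $\mathcal S$ is dominating. Run the assumed algorithm for $\beta=1,\dots,N$, and keep the smallest dominating output. This approximates minimum dominating set within the overhead, implying $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$.

*Statement 2.* We first encode an instance $(Q,t)$, where $Q$ has $p\ge t$ columns. Create $p$ agents with scalar states $\xi_j$, each measuring only itself. For each entry $(a,j)$ of $Q$, create a team of $t+1$ scalar agents. Let $\sigma_{a,j}$ be the state of its first member, and set $\sigma_{a,0}=0$. A member with state $\sigma$ measures:

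- its difference from each teammate;
- $\sigma-\sigma_{a,j-1}-Q_{aj}\xi_j$;
- $\sigma$ itself, if $j=p$.

Consider a state vector seen by at most $t$ agents. It is constant on every team, since otherwise all members of that team see it. The members of a team then have identical readings, which must be zero. Hence $\sigma_{a,j}=\sum_{j'\le j}Q_{aj'}\xi_{j'}$ and $Q\xi=0$.

Conversely, every solution of $Q\xi=0$ extends in this way to a vector with attack set $\operatorname{supp}\xi$. The system is therefore observable, and $\alpha(\emptyset)\le t$ exactly when $(Q,t)$ is a yes-instance.

Now take a formula with $m$ variables and at most one satisfying assignment. For each assignment to a prefix of the variables, the preceding reductions give a system and a threshold $t$. Its unprotected index is at most $t$ exactly when the prefix extends to a satisfying assignment. Let $s$ be a polynomial bound on all these thresholds and numbers of agents, and set

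$$P=\big\lceil(2(m+2)s^3)^{1/\varepsilon}\big\rceil.$$

Maintain a list of at most $P$ prefixes of equal length, starting with the empty prefix. Extend each by both values of the next variable, and group the extensions by threshold. For each group, form the disjoint union of its systems. Run the assumed algorithm on this union $m+2$ times with budget $s$. Discard outputs larger than $s(2Ps)^{1-\varepsilon}$, and retain the prefixes whose systems meet a remaining output. Their total number is at most

$$(m+2)s^2(2Ps)^{1-\varepsilon}\le P.$$

Suppose that a group with threshold $t$ contains the extendable prefix. Protecting its entire system costs at most $s$ and gives index greater than $t$, because all other prefixes are nonextendable. Every successful output must therefore meet that system. Thus the extendable prefix is lost with probability at most $2^{-m-2}$ per stage.

After $m$ stages, check the remaining assignments directly. This decides satisfiability with one-sided error below $1/2$, so $\mathrm{NP}=\mathrm{RP}$.

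*Statement 3.* Give each team member a second coordinate $\sigma'$, and compare both coordinates within teams. Replace the three-agent measurement by

$$\sigma'-\xi_j\qquad\text{and}\qquad\sigma-\sigma_{a,j-1}-Q_{aj}\sigma'.$$

Give the first $p$ agents dummy second coordinates, each measured separately by every agent of the system. All agents now have $A_i=I_2$, and Assumption 1.2 holds. A vector seen by at most $t$ agents has zero dummy coordinates and satisfies $\sigma'=\xi_j$ in team $(a,j)$. The rest of the proof is unchanged. ∎

## Appendix E: Proof of Theorem 4

*Necessity.* Take an eigenvector $z$ with $|\lambda|\ge1$, $\Gamma(z)\cap\mathcal S=\emptyset$, and $|\Gamma(z)|\le2\ell$. Partition $\Gamma(z)$ into sets $\mathcal A_1,\mathcal A_2$ of size at most $\ell$. The real or imaginary part of $\lambda^kz$ is a free trajectory $e(k)$ with $\limsup\|e(k)\|>0$.

Compare a trajectory $x$, attacked by $C_ie$ on $\mathcal A_1$, with the trajectory $x+e$, attacked by $-C_ie$ on $\mathcal A_2$. They produce identical outputs and hence receive identical inputs. If both satisfy (1), then $\limsup\|e(k)\|\le2N\Delta$. Scaling $e$ gives a contradiction.

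*The bank.* Assume $\alpha_u(\mathcal S)>2\ell$, and fix an admissible $\mathcal A$. A sampled set avoids $\mathcal A$ with probability at least $\mathrm e^{-\theta\ell}\ge(2n)^{-2}$. Condition on this event.

For $|\lambda|\ge1$, each nonzero $z\in H(\mathcal S)$ satisfies $|\Gamma(z)\setminus\mathcal A|\ge\ell+1$. Apply Lemma 2 to $W=H(\mathcal S)$ with unit rates outside $\mathcal A$, and sum over these eigenvalues. The expected total dimension hidden from $J$ is at most

$$n\mathrm e^{-\theta(\ell+1)/2}=1/2.$$

Thus each sampled set is complete and avoids $\mathcal A$ with probability at least $1/(8n^2)$. A union bound shows that the bank contains such a set for every admissible $\mathcal A$, except with probability $2^N\mathrm e^{-2n}\le\mathrm e^{-n}$. Fix a bank with this property.

*Error bounds.* Let $\delta=\delta_w+\delta_v$. All constants below are uniform over attacks, because there are only finitely many subsets of agents.

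The error $P_sx-\bar x$ obeys stable dynamics driven by $P_sw$. Its norm therefore has limit superior $O(\delta)$. With $\xi=(I-P_s)x(k_0)$, it follows that

$$\eta(k):=\max_{i\notin\mathcal A}\|Y_i-O_i\xi\|\qquad\text{satisfies}\qquad\limsup_{k\to\infty}\eta(k)=O(\delta).$$

Here and in the score, an empty maximum is zero. A complete $J$ avoiding $\mathcal A$ gives $\|\xi_J-\xi\|=O(\eta(k))$, so its score is $O(\eta(k))$. The selected candidate $\hat\xi$ consequently has residuals $O(\eta(k))$ outside a set $\mathcal A'$ of $\ell$ unprotected agents. Hence

$$\|O_i(\hat\xi-\xi)\|=O(\eta(k))\qquad\text{for all }i\notin\mathcal A\cup\mathcal A'.$$

Since $\alpha_u(\mathcal S)>2\ell$, the set $\mathcal V\setminus(\mathcal A\cup\mathcal A')$ is complete. Thus $\|\hat\xi-\xi\|=O(\eta(k))$. Propagation over the fixed delay $d+n-1$ gives $\limsup\|\hat x-x\|=O(\delta)$. Finally,

$$x(k+1)=(A-BK)x(k)-BK(\hat x(k)-x(k))+w(k),$$

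and Schur stability gives $\limsup\|x\|=O(\delta)$. This proves (1). ∎
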